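\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\T}{^{\intercal}}
\newcommand{\F}{_{\rm F}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{proposition}[theorem]{\textbf{Proposition}}
\newtheorem{corollary}[theorem]{\textbf{Corollary}}
\newtheorem{hypothesis}{\textbf{Hypothesis}}

\begin{document}
\title{\large\textbf{CONCENTRATION OF THE OVERLAP MATRIX AT ALL SUBLINEAR RANKS\\ IN OPTIMAL BAYESIAN INFERENCE}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal Bayesian inference of an $n\times K$ signal, with a weak Gaussian side channel of strength $s$. We bound the total fluctuations of the overlap matrix by those of the free energy, with universal constants and an average over a single scalar parameter. When the free energy has its natural variance $O(K/n)$, the overlap concentrates in normalized Frobenius norm as soon as $K=o(ns^2)$, and this threshold is sharp. Every rank $K=o(n)$ is therefore covered with a vanishing perturbation. We also prove a converse: for a suitable random perturbation, overlap concentration is equivalent to concentration of the free energy increments. Applications include spiked matrix and tensor models of any sublinear rank.
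\end{abstract}

\section{\textbf{INTRODUCTION}}

The mutual information has been computed rigorously in many high-dimensional inference problems, among them spiked matrix models \cite{LM,BM,Mourrat} and the committee machine \cite{Aubin}. A recurring step is to show that the \emph{overlap} between the signal and a posterior sample concentrates. This is achieved by adding a weak Gaussian side channel, an idea that originates in communications \cite{Macris,KM}. For a signal with $n$ scalar components and a side channel of strength $s$, the standard bound on the variance of the overlap is of order $(s^4n)^{-1/3}$, see \cite[Theorem 2.1]{BP}.

For components in $\RR^K$ the overlap is a $K\times K$ matrix. Barbier \cite{B1,B2} bounded its total variance by $C(K)(s^4n)^{-1/6}$. His theorem concerns bounded signals of fixed rank $K$, assumes that the free energy has variance $O(1/n)$, and holds on average over $K(K+1)/2$ perturbation parameters. Chen and Issa \cite{CI} removed the average for finite-rank tensor models, at the points where the limiting free energy is differentiable. Less is known when $K$ grows. Reeves \cite{Reeves} obtained non-asymptotic overlap bounds for general models, and used them to prove a mutual information formula for $K=O(n^\alpha)$ with $\alpha<1/20$. Barbier, Ko and Rahman \cite{BKR} used a scalar perturbation in the spiked Wigner model to control the thermal part of the fluctuations, but not the quenched part, for $K=o(n^{1/4})$.

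Here we control the total fluctuations, in a general model, up to the exact threshold $K=o(ns^2)$. Only the trace of the perturbation needs to be averaged. We also replace free energy concentration, which is a sufficient condition, by a condition that is necessary and sufficient.

From \cite{Reeves} we borrow the orthogonal decomposition of the overlap variance and the use of nested side channels with I-MMSE identities \cite{GSV}. The martingale structure of such channels is also the basis of stochastic localization \cite{EM}. The proofs in \cite{B2,Reeves} recover the overlap from the free energy one direction at a time, and there are of order $K^2$ directions. The new step is to recover all of them at once. We smooth the free energy over a ball for the operator norm, using a measure whose Fisher information is only $O(K)$ in each direction. Monotonicity in the Loewner order then bounds the smoothing error by the increment of a single bounded scalar function.

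\section{\textbf{OPTIMAL INFERENCE OF MATRICES OF GROWING RANK}}

\subsection{\textbf{General setting}}

Let $\omega=(\theta,X,\widetilde Y)$ consist of hyper-parameters $\theta$, a signal $X\in\RR^{n\times K}$ drawn from a prior $P_0(\cdot|\theta)$, and data $\widetilde Y\sim P_{\rm out}(\cdot|X,\theta)$. The statistician knows the model and observes $(\theta,\widetilde Y)$. We write $\pi$ for the conditional law of $X$ given $(\theta,\widetilde Y)$. No factorization or symmetry is assumed.

We write $A\cdot B=\Tr(A\T B)$, $\|A\|\F$ for the Frobenius norm and $\|A\|$ for the operator norm. For symmetric matrices, $\preceq$ is the Loewner order, $[\mu,\lambda]=\{A:\mu\preceq A\preceq\lambda\}$, and a scalar $t$ stands for $tI_K$. For a random $K\times K$ matrix $A$ put
\[
|A|_2^2\equiv\frac1K\,\EE\|A\|\F^2,\qquad \sigma(A)\equiv|A-\EE A|_2 .
\]
In these two definitions posterior samples, if present, are averaged too. The factor $1/K$ gives the identity matrix size one at every rank.

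Our only assumption on the signal is a normalization of its Gram matrix:
\begin{equation}\label{norm}
|G|_2\le1,\qquad G\equiv X\T X/n .
\end{equation}
It implies $\EE(\Tr G)^2\le K^2$. Any signal with finite fourth moments satisfies \eqref{norm} after rescaling. The rescaling factor is bounded for bounded entries and fixed $K$, as in \cite{B1}. It is also bounded for all $K\le n$ if the entries are i.i.d., centered, with unit variance and fourth moment $m_4$, since then $|G|_2^2=1+(K+m_4-2)/n$.

\subsection{\textbf{Examples}}\label{sec:ex}

We shall verify our hypothesis for the models $\widetilde Y=T(X)+\widetilde Z$, where $\widetilde Z$ is a standard Gaussian vector and $T$ is a deterministic $C^1$ map such that
\begin{equation}\label{T}
\EE\|T(X)\|^4\le L^4(nK)^2,\qquad \EE\|DT(X)\|^4\le L^4 .
\end{equation}
Here $\|T\|$ is the Euclidean norm and $\|DT\|$ is the operator norm of the differential. We also require one of the following conditions.
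\begin{itemize}
\item[(a)] The prior satisfies the Poincar\'e inequality $\Var g(X)\le L\,\EE\|\nabla g(X)\|\F^2$.
\item[(b)] The entries of $X$ are independent and lie in $[-L,L]$, and for each $x$ the function $X\mapsto T(x)\cdot T(X)$ is convex in each entry separately.
\end{itemize}

Condition \eqref{T} holds if $T$ is $L$-Lipschitz and $T(0)=0$. This covers linear measurements of bounded operator norm, and Lipschitz multi-layer networks.

It also holds in the order-$p$ spiked tensor model
\[
T(X)_{i_1\ldots i_p}=n^{(1-p)/2}\sum_{k=1}^KX_{i_1k}\cdots X_{i_pk},\qquad i_1\le\dots\le i_p,
\]
with $K\le n$ and i.i.d.\ centered sub-Gaussian entries. Indeed, the entrywise powers of $G$ satisfy $\|G^{\circ j}\|\le\|G\|^j$. Summing over all index tuples thus gives $\|T(X)\|^2\le nK\|G\|^p$ and $\|DT(X)\|^2\le p^2\|G\|^{p-1}$, and every moment of $\|G\|$ is bounded uniformly in $K\le n$ \cite[Theorem 4.4.5]{Ver}. Gaussian or uniform entries satisfy (a). For $p=2$, any bounded entries satisfy (b).

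\section{\textbf{THE SIDE CHANNEL, AND RESULTS}}

\subsection{\textbf{The Gaussian perturbation}}

As in \cite{B1}, the statistician also receives $Y=X\lambda^{1/2}+Z$. Here $\lambda\succ0$ is a $K\times K$ matrix, and $Z$ is independent of $\omega$ with i.i.d.\ standard Gaussian entries. Put $y_\lambda=Y\lambda^{1/2}$ and let $\cF_\lambda$ be the $\sigma$-field generated by $(\theta,\widetilde Y,y_\lambda)$. Define
\[
\Psi(\lambda,y)\equiv\frac1n\ln\int e^{x\cdot y-\frac12x\cdot x\lambda}\,\pi(dx),\qquad f(\lambda)\equiv\Psi(\lambda,y_\lambda).
\]
The corresponding Gibbs average $\langle-\rangle=\langle-\rangle_\lambda$ is the posterior expectation given $\cF_\lambda$. If $x$ is a posterior sample, then $X$ and $x$ are i.i.d.\ given $\cF_\lambda$, which is the Nishimori identity. Set
\[
Q\equiv\frac1nX\T x,\qquad m_\lambda\equiv\langle x\rangle_\lambda,\qquad R_\lambda\equiv\frac1nm_\lambda\T m_\lambda,\qquad q(\lambda)\equiv\EE\langle Q\rangle_\lambda=\EE R_\lambda .
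\]
The quantity to be bounded is the total variance of the overlap,
\[
W(\lambda)\equiv\sigma(Q)^2=\frac1K\,\EE\big\langle\|Q-\EE\langle Q\rangle\|\F^2\big\rangle .
\]

In the notation of \cite{B1}, the free energies of the perturbed and base models are related by $F_n(\lambda)=F_{0,n}-f(\lambda)$. The quantity $n\EE f(\lambda)$ is the mean relative entropy of the law of $Y$ given $(\theta,\widetilde Y)$ with respect to the law of $Z$. By convexity of relative entropy, $0\le\EE f(\lambda)\le K\|\lambda\|/2$. Hence a perturbation with $\|\lambda\|\to0$ does not change the limit of the mean free energy per signal entry, $\EE F_n/K$.

\begin{hypothesis}[Free energy concentration up to a shift]\label{hyp}
Given $v>0$ and a set $\mathcal A$ of matrices, there is a function $\Xi$ of $\omega$ such that $\Var(f(\lambda)-\Xi)\le v$ for all $\lambda\in\mathcal A$.
\end{hypothesis}

The hypothesis of \cite{B1} is the case $\Xi=F_{0,n}$, $v=O(1/n)$. For growing rank the natural order is $v=O(K/n)$. It says that the log-partition function has a variance proportional to the number $nK$ of unknowns.

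\subsection{\textbf{Main results}}

Below $C$ and $c$ are positive \emph{universal} constants, unless a dependence is indicated. All statements assume \eqref{norm}, and for $s>0$ we write
\[
\eta\equiv\sqrt{K/(ns)} .
\]
We begin with a preliminary estimate that reduces the problem to the symmetric matrix $R_\lambda$.

\begin{proposition}[Thermal fluctuations of $Q$]\label{thermal}
For every $\lambda\succeq s$ we have $W(\lambda)\le|Q|_2^2\le1$ and
\begin{align}
|\langle Q\rangle-R_\lambda|_2^2&\le|Q-\langle Q\rangle|_2^2\le\eta\sqrt{W(\lambda)},\label{th1}\\
W(\lambda)&\le4\eta^2+2\sigma(R_\lambda)^2.\label{th2}
\end{align}
\end{proposition}

The main theorem accounts for all sources of randomness.

\begin{theorem}[Total fluctuations of $Q$ at any rank]\label{main}
Let $s>0$.

(i) If $\lambda_0\succeq0$ and Hypothesis~\ref{hyp} holds on $[\lambda_0+s,\lambda_0+4s]$, then
\begin{equation}\label{avg}
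\frac1s\int_{2s}^{3s}W(\lambda_0+t)\,dt\le C\min\Big\{\Big(\frac v{s^2}\Big)^{1/3}+\eta^2,\ \frac{\sqrt{Kv}}s+\eta\Big\}.
\end{equation}

(ii) If $r>0$, $\lambda\succeq s+r$ and Hypothesis~\ref{hyp} holds on $[\lambda-r,\lambda+r]$, then
\begin{equation}\label{pt}
W(\lambda)\le C\Big(\frac v{r^2}+|q(\lambda+r)-q(\lambda-r)|_2^2+\eta\Big).
\end{equation}
\end{theorem}

For $v=C_FK/n$ and $s\le1$, the bound \eqref{avg} and $W\le1$ give
\begin{equation}\label{rate}
\frac1s\int_{2s}^{3s}W(\lambda_0+t)\,dt\le C(C_F)\min\Big\{\Big(\frac K{ns^2}\Big)^{1/3},\ \frac K{s\sqrt n}\Big\}.
\end{equation}
If $K=o(n)$, the choice $s=(K/n)^{1/4}$ makes both $s$ and the right side vanish. For fixed $K$ the theorem of \cite{B1} is improved in its own setting as well: its bound $(s^4n)^{-1/6}$ becomes $(s^2n)^{-1/2}$, as explained after the proof of Theorem~\ref{main}.

\begin{corollary}[Models of sublinear rank]\label{cor}
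The models of Section~\ref{sec:ex} satisfy Hypothesis~\ref{hyp} on $\{0\prec\lambda\preceq4\}$ with $v=C(L)K/n$. They therefore satisfy \eqref{rate} with $\lambda_0=0$, for every $s\le1$.
\end{corollary}

We next characterize the models in which the overlap concentrates. On the ball $\mathcal B=\{h=h\T:\|h\|<1\}$ of $K\times K$ matrices, consider the probability measure
\[
\nu(dh)\propto\det(I_K-h^2)^{2K+2}\,dh .
\]
Let $H=\sum_{j\ge1}2^{-j}h_j$ with $h_j$ i.i.d.\ of law $\nu$. Let $H'$ be a copy of $H$ and $t$ be uniform on $[2,3]$, all independent. Put $\lambda=s(t+H)$ and $\lambda'=s(t+H')$, which lie in $[s,4s]$, and write $\EE_\lambda$ for the average over these parameters. Define
\[
V\equiv\frac1{2s^2}\,\EE_\lambda\Var\big(f(\lambda)-f(\lambda')\big).
\]
The two side channels share $\omega$ and have independent noises, and the variance is taken at fixed $(\lambda,\lambda')$. Note that $f(\lambda)-f(\lambda')=F_n(\lambda')-F_n(\lambda)$ is an increment of the free energy.

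\begin{theorem}[A necessary and sufficient condition]\label{equiv}
In every model,
\[
V-4\eta^2\le\EE_\lambda W(\lambda)\le C\big(V^{1/3}+\eta^2\big).
\]
In particular, if $K=o(ns)$, then $\EE_\lambda W\to0$ if and only if $V\to0$.
\end{theorem}

Neither the threshold in \eqref{rate} nor the exponent in Theorem~\ref{equiv} can be improved.

\begin{theorem}[Optimality]\label{sharp}
(i) Let $2\le K\le n$ and $0<s\le1$. There is a model with entries in $[-1,1]$ such that $\Var F_n(\lambda)=\Var f(\lambda)\le4K/n$ for $0\prec\lambda\preceq4s$, while for every $\lambda\succ0$
\[
W(\lambda)\ge\frac1{64}\min\Big\{1,\frac K{ns^2}\Big\}.
\]

(ii) For every $\gamma\in(0,1/4)$ there are $n$, $s$ and a model with $K=1$ such that $V+\eta^2\le\gamma^3$ and $\EE_\lambda W\ge c\gamma$.
\end{theorem}

We make three remarks. First, the results transfer to the matrix-valued square error, because
\[
\mathcal M\equiv\frac1n(X-m_\lambda)\T(X-m_\lambda)=G-\langle Q\rangle-\langle Q\rangle\T+R_\lambda
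\]
satisfies $\sigma(\mathcal M)\le\sigma(G)+3\sqrt{W(\lambda)}$. For i.i.d.\ centered entries, $\sigma(G)^2=O(K/n)$.

Second, no average is needed away from phase transitions. Suppose that $s$ is fixed, $K=o(n)$, Hypothesis~\ref{hyp} holds on $[s,4s]$ with $v\to0$, and $\|\EE G\|$ is bounded. Suppose also that $K^{-1}\Tr q(t)$ converges for $t\in[s,4s]$. Since $q$ is nondecreasing and $0\preceq q\preceq\EE G$, the middle term in \eqref{pt} is at most $\|\EE G\|K^{-1}\Tr(q(t+r)-q(t-r))$. Letting $n\to\infty$ and then $r\to0$ shows that $W(t)\to0$ at each $t\in[2s,3s]$ where the limit is continuous.

Third, for growing $K$ we determine the threshold but not the best rate below it. By \eqref{rate} and Theorem~\ref{sharp}, that rate lies between $K/(ns^2)$ and its cube root.

\section{\textbf{PROOFS}}

We use the following classical inequalities. The variance of a function of independent variables is at most the sum of its mean conditional variances in each variable (Efron--Stein). The bound $\Var g\le\kappa\,\EE\|\nabla g\|^2$ holds with $\kappa=1/\alpha$ for a density $e^{-U}$ on a convex set with $\nabla^2U\succeq\alpha$ (Brascamp--Lieb \cite{BL}), and thus with $\kappa=1$ for a standard Gaussian vector. It holds with $\kappa=4L^2$ for separately convex $C^1$ functions of independent variables in $[-L,L]$ \cite[Theorem 3.17]{BLM}.

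We also record an integrability bound. The posterior is $\pi$ reweighted by a decreasing function of $\|Y-x\lambda^{1/2}\|\F^2$. The posterior mean of this quantity is therefore at most its mean under $\pi$. It follows that $\langle\|x\|\F^2\rangle$ is bounded by a multiple of $1+\|y\|\F^2+\int\|x\|\F^2\,d\pi$, locally uniformly in $\lambda\succ0$. The same is true of $|\Psi|$, by Jensen's inequality and $n\Psi\le\|Y\|\F^2/2$. This bound is square integrable at $y=y_\lambda$. It justifies the differentiations and Gaussian integrations by parts below, and shows that $q$ is continuous.

\medskip
\textbf{Thermal fluctuations of $Q$}:
We prove Proposition~\ref{thermal}, dropping the index $\lambda$. By Cauchy--Schwarz and the Nishimori identity,
\[
\EE\langle\|X\T x\|\F^2\rangle=\EE\langle XX\T\cdot xx\T\rangle\le n^2\,\EE\|G\|\F^2,
\]
so $|Q|_2\le1$. Next, $\langle Q\rangle-R=\langle(X-m)\T x\rangle/n$. Applying Jensen's inequality and exchanging $X$ with $x$ gives the first inequality in \eqref{th1}.

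Let $\zeta=Z\lambda^{-1/2}$ and
\[
B_\lambda\equiv\frac1nX\T\zeta=\frac1nX\T(y_\lambda\lambda^{-1}-X).
\]
This matrix is centered, and
\begin{equation}\label{B}
|B_\lambda|_2^2=\frac{\EE\|X\|\F^2\,\Tr\lambda^{-1}}{Kn^2}\le\eta^2 .
\end{equation}
Given $\omega$, the covariance of $\zeta_{jk}$ and $y_{il}$ is $\delta_{ij}\delta_{kl}$. Moreover $\partial m_{ik}/\partial y_{jl}=\langle x_{ik}x_{jl}\rangle-m_{ik}m_{jl}$. Gaussian integration by parts yields
\[
\EE[B_\lambda\cdot\langle Q\rangle]=\frac1{n^2}\sum_{i,j,k}\EE\big[(XX\T)_{ij}\zeta_{jk}m_{ik}\big]
=\frac1{n^2}\EE\big\langle\|X\T(x-m)\|\F^2\big\rangle .
\]
Since $B_\lambda$ is centered, we obtain $|Q-\langle Q\rangle|_2^2\le\eta\,\sigma(\langle Q\rangle)\le\eta\sqrt W$.

Finally, $Q-\langle Q\rangle$, $\langle Q\rangle-R$ and $R-q$ are martingale differences, because $R=\EE[\langle Q\rangle|\cF_\lambda]$. Thus
\[
W\le2\eta\sqrt W+\sigma(R)^2\le W/2+2\eta^2+\sigma(R)^2,
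\]
which is \eqref{th2}.\done

\textbf{Smoothing over the operator norm ball}:
Gradients in a matrix variable are taken in the space of symmetric matrices, with the Frobenius inner product. The left inequality below is a Cram\'er--Rao bound. Its factor $K$ is exactly absorbed by the normalization of $W$.

\begin{lemma}\label{nu}
If $g$ is $C^1$ on $\mathcal B$ with bounded gradient, then
\[
\frac1{16K}\Big\|\int\nabla g\,d\nu\Big\|\F^2\le\Var_\nu g\le\frac1{4K}\int\|\nabla g\|\F^2\,d\nu .
\]
\end{lemma}

\emph{Proof.} Write $e^{-U}$ for the density of $\nu$, and put $a=2K+2$ and $J_\pm=(I_K\pm h)^{-1}$. For symmetric $u$,
\[
\nabla U=a(J_--J_+),\qquad \partial_u^2U=a\sum_\pm\Tr(J_\pm uJ_\pm u).
\]
For $z,z'\in(-1,1)$ we have $\sum_\pm[(1\pm z)(1\pm z')]^{-1}\ge2$, by the arithmetic--geometric mean inequality. Working in an eigenbasis of $h$, we get
\[
2a\|u\|\F^2\le\partial_u^2U\le a\Tr\big(u^2(J_+^2+J_-^2)\big).
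\]
The right inequality of the lemma follows from Brascamp--Lieb.

By orthogonal invariance, $\int(J_+^2+J_-^2)\,d\nu=bI_K$, and $b$ is finite because $a\ge2$. The density and its gradient vanish on the boundary of $\mathcal B$. Integration by parts therefore gives
\begin{equation}\label{fisher}
\int(\partial_uU)^2\,d\nu=\int\partial_u^2U\,d\nu\le ab\|u\|\F^2 .
\end{equation}
We sum \eqref{fisher} over an orthonormal basis, which has $K(K+1)/2=aK/4$ elements, and use
\[
\Big(\frac1{1-z}-\frac1{1+z}\Big)^2\ge\frac12\Big(\frac1{(1-z)^2}+\frac1{(1+z)^2}\Big)-1,
\]
which reduces to $z^2+z^4\ge0$. The result is $a^2K(b/2-1)\le a^2Kb/4$. Hence $b\le4$ and $ab\le16K$. One more integration by parts gives
\[
\int\partial_ug\,d\nu=\int\Big(g-\int g\,d\nu\Big)\partial_uU\,d\nu\le\sqrt{16K\Var_\nu g}\;\|u\|\F .
\]
It remains to take $u=\int\nabla g\,d\nu$.\done

\textbf{Nested side channels}:
Whenever $0\prec\mu\preceq\lambda$, we couple the two channels by
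\[
y_\lambda=y_\mu+X(\lambda-\mu)+Z'(\lambda-\mu)^{1/2},
\]
where $Z'$ is an independent standard Gaussian matrix. Only such pairwise couplings are needed. The joint likelihood, as a function of $x$, is proportional to $e^{x\cdot y_\lambda-x\cdot x\lambda/2}$. Therefore $m_\lambda=\EE[X|\cF_\mu\vee\cF_\lambda]$.

Put $\Delta=m_\lambda-m_\mu$ and $\Theta_{\mu,\lambda}=(m_\mu\T\Delta+\Delta\T m_\mu)/n$. Then
\begin{equation}\label{mono}
R_\lambda-R_\mu-\Theta_{\mu,\lambda}=\Delta\T\Delta/n\succeq0,\qquad\EE[\Theta_{\mu,\lambda}|\cF_\mu]=0 .
\end{equation}
Thus $\EE[R_\lambda|\cF_\mu]\succeq R_\mu\succeq0$. In particular $q$ is nondecreasing, and $\EE[R_\mu\cdot(R_\lambda-R_\mu)]\ge0$. With $\chi(\lambda)\equiv|R_\lambda|_2^2\in[0,1]$, the last inequality reads
\begin{equation}\label{chi}
|R_\lambda-R_\mu|_2^2\le\chi(\lambda)-\chi(\mu).
\end{equation}
Hence $\chi$ is nondecreasing too. Also, $\Delta\T m_\mu/n$ is the conditional expectation of $\langle Q\rangle_\mu-R_\mu$ given $\cF_\mu\vee\cF_\lambda$. By \eqref{th1},
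\begin{equation}\label{Theta}
|\Theta_{\mu,\lambda}|_2\le2\sqrt\eta\qquad\text{if }\mu\succeq s .
\end{equation}

\begin{lemma}[Conditional I-MMSE identities]\label{immse}
Let $\bar B_\mu=\EE[B_\mu|\cF_\mu]$. For positive definite $\mu$ and $\lambda$,
\begin{align}
2\nabla_\mu\EE[f(\mu)|\omega]&=\EE[\langle Q\rangle_\mu+\langle Q\rangle_\mu\T-R_\mu\,|\,\omega],\label{ga}\\
2\nabla_\mu\EE[f(\mu)|\cF_\lambda]&=\EE[R_\mu|\cF_\lambda]&&\text{if }\mu\succ\lambda,\label{gb}\\
2\nabla_\mu\EE[f(\mu)|\cF_\lambda]&=\EE[R_\mu+\bar B_\mu+\bar B_\mu\T|\cF_\lambda]&&\text{if }\mu\prec\lambda.\label{gc}
\end{align}
\end{lemma}

\emph{Proof.} Write $m=m_\mu$ and $\Gamma=\langle x\T x\rangle_\mu-m\T m$. Suppose that $y=\bar y+\xi$, where the rows of $\xi$ are i.i.d.\ $\mathcal N(0,\Sigma)$ and $\bar y,\Sigma$ depend smoothly on $\mu$. Let a dot denote the derivative in a symmetric direction $u$. Differentiation and Gaussian integration by parts give
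\begin{equation}\label{der}
n\,\partial_u\EE_\xi\Psi(\mu,y)=\EE_\xi\Big[m\cdot\dot{\bar y}+\tfrac12\Gamma\cdot(\dot\Sigma-u)-\tfrac12u\cdot m\T m\Big].
\end{equation}

For \eqref{ga}, take $\bar y=X\mu$ and $\Sigma=\mu$. The integrand in \eqref{der} is then $u\cdot(X\T m-\frac12m\T m)$.

For \eqref{gb}, condition on $(\omega,y_\lambda)$ and take $\bar y=y_\lambda+X(\mu-\lambda)$ and $\Sigma=\mu-\lambda$. The integrand is the same. In its expectation given $\cF_\lambda$ we may replace $X$ by $m=\EE[X|\cF_\lambda\vee\cF_\mu]$.

For \eqref{gc}, take $\bar y=y_\lambda\lambda^{-1}\mu$. Computing covariances shows that $\xi=y_\mu-\bar y$ is independent of $(\omega,y_\lambda)$, with $\Sigma=\mu-\mu\lambda^{-1}\mu$. We have
\[
\dot{\bar y}=(y_\mu-\xi)\mu^{-1}u,\qquad
\tfrac12\Gamma\cdot(\dot\Sigma-u)=-\Tr(\Gamma\mu\lambda^{-1}u),\qquad
\EE_\xi[m\T\xi]=\EE_\xi[\Gamma]\Sigma .
\]
The right side of \eqref{der} thus equals $\EE_\xi\Tr[(m\T y_\mu\mu^{-1}-\Gamma-\frac12m\T m)u]$. This proves \eqref{gc}, since $n\bar B_\mu=m\T y_\mu\mu^{-1}-\Gamma-m\T m$.\done

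\textbf{Linking the fluctuations of $f$ and $R$}:
Fix $\lambda\succ0$, $r>0$ and a square-integrable function $\Xi$ of $\omega$. For $h\in\mathcal B$ let $\mu_\pm(h)=\lambda\pm\frac r2(I_K+h)$, so that
\[
\lambda-r\prec\mu_-(h)\prec\lambda\prec\mu_+(h)\prec\lambda+r .
\]
Define
\[
A_+\equiv\int\EE[R_{\mu_+(h)}|\cF_\lambda]\,\nu(dh),\qquad
v_+(\lambda,r)\equiv\int\Var\big(f(\mu_+(h))-\Xi\big)\,\nu(dh).
\]

\begin{proposition}[Concentration of $R$]\label{key}
With this notation,
\begin{align}
\sigma(A_+)&\le16\sqrt{v_+(\lambda,r)}/r,\label{Ap}\\
\sigma(R_\lambda)&\le16\sqrt{v_+(\lambda,r)}/r+\big(\chi(\lambda+r)-\chi(\lambda)\big)^{1/2}.\label{fw}
\end{align}
\end{proposition}

\emph{Proof.} Consider the random function
\[
g(h)=\EE[f(\mu_+(h))-\Xi\,|\,\cF_\lambda]-\EE[f(\mu_+(h))-\Xi].
\]
The terms containing $\Xi$ do not depend on $h$. By \eqref{gb} and the integrability bound, $g$ is almost surely $C^1$ with bounded gradient, and $\int\nabla g\,d\nu=\frac r4(A_+-\EE A_+)$. Lemma~\ref{nu} gives
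\[
\frac{r^2}{16}\|A_+-\EE A_+\|\F^2\le16K\int g^2\,d\nu .
\]
By Jensen's inequality, $\EE\int g^2\,d\nu\le v_+(\lambda,r)$, which proves \eqref{Ap}. By Jensen's inequality and \eqref{chi},
\[
|A_+-R_\lambda|_2^2\le\int|R_{\mu_+(h)}-R_\lambda|_2^2\,\nu(dh)\le\chi(\lambda+r)-\chi(\lambda).
\]
The triangle inequality now gives \eqref{fw}.\done

\textbf{Total fluctuations of $Q$}:
We prove Theorem~\ref{main}. Since $W\le1$, we may assume $\eta\le1$, and in part (i) also $v\le s^2$.

\emph{Step 1: the first bound in \eqref{avg}.} Apply \eqref{fw} at $\lambda=\lambda_0+t$, with $r\le s$. As $\chi$ is nondecreasing with values in $[0,1]$,
\[
\int_{2s}^{3s}\big(\chi(\lambda_0+t+r)-\chi(\lambda_0+t)\big)dt\le r .
\]
Consequently
\[
\frac1s\int_{2s}^{3s}\sigma(R_{\lambda_0+t})^2\,dt\le\frac{512\,v}{r^2}+\frac{2r}s .
\]
Take $r=(sv)^{1/3}\le s$ and use \eqref{th2}.

\emph{Step 2: the bound \eqref{pt}.} We bound $R_\lambda$ from below as well as from above. Let
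\[
A_-\equiv\int\EE[R_{\mu_-(h)}+\Theta_{\mu_-(h),\lambda}\,|\,\cF_\lambda]\,\nu(dh).
\]
By \eqref{mono},
\[
A_-\preceq R_\lambda\preceq A_+,\qquad q(\lambda-r)\preceq\EE A_-\preceq\EE A_+\preceq q(\lambda+r).
\]
The proof of \eqref{Ap}, with $\mu_-$ and \eqref{gc} in place of $\mu_+$ and \eqref{gb}, shows that
\[
\sigma\Big(\int\EE\big[R_{\mu_-(h)}+\bar B_{\mu_-(h)}+\bar B_{\mu_-(h)}\T\,\big|\,\cF_\lambda\big]\,\nu(dh)\Big)\le\frac{16\sqrt v}r .
\]
Since $\mu_-(h)\succeq s$, the bounds \eqref{B} and \eqref{Theta} give $\sigma(A_-)\le16\sqrt v/r+2\eta+2\sqrt\eta$. The Frobenius norm is monotone on positive semidefinite matrices, so $|A_+-R_\lambda|_2\le|A_+-A_-|_2$. Therefore
\begin{align*}
\sigma(R_\lambda)&\le\sigma(A_+)+|A_+-A_-|_2\le2\sigma(A_+)+\sigma(A_-)+|\EE A_+-\EE A_-|_2\\
&\le48\sqrt v/r+4\sqrt\eta+|q(\lambda+r)-q(\lambda-r)|_2 .
\end{align*}
Together with \eqref{th2}, this proves \eqref{pt}.

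\emph{Step 3: a choice of $r$ depending on $t$.} Let $\phi:\RR\to[0,M]$ be continuous and nondecreasing, and let $\epsilon>0$. We claim that there is $\rho:\RR\to(0,\infty]$ such that
\begin{equation}\label{rho}
\phi(t+r)-\phi(t-r)\le\frac\epsilon r\quad\text{for }0<r\le\rho(t),\qquad
\int_\RR\frac{\epsilon^2}{\rho(t)^2}\,dt\le4\epsilon M .
\end{equation}
If $\phi$ is constant, take $\rho=\infty$. Otherwise let $\rho(t)$ be the unique solution $r$ of $r(\phi(t+r)-\phi(t-r))=\epsilon$. The first property is then clear. Comparing nested intervals gives $\rho(t')\le\rho(t)+|t-t'|$, so $\rho$ is $1$-Lipschitz. The functions $\phi_\pm(t)=\phi(t\pm\rho(t))$ are thus nondecreasing.

Let $D=\phi_+-\phi_-=\epsilon/\rho$, and let $\Lambda(t)$ be the mean of $\phi$ on $[t-\rho(t),t+\rho(t)]$. The function $\Lambda$ is locally Lipschitz, and almost everywhere
\begin{gather*}
2\Lambda'=\frac{(1+\rho')(\phi_+-\Lambda)+(1-\rho')(\Lambda-\phi_-)}\rho\ge(1-|\rho'|)\frac D\rho,\\
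|\rho'|\frac D\rho=|D'|\le\phi_+'+\phi_-' .
\end{gather*}
Adding these gives $\epsilon/\rho^2\le2\Lambda'+\phi_+'+\phi_-'$. The right side has integral at most $4M$, which proves \eqref{rho}.

\emph{Step 4: the second bound in \eqref{avg}.} Take $\epsilon=\sqrt v$ and $\phi(t)=K^{-1/2}\Tr q(\lambda_0+t)$ on $[s,4s]$, extended continuously by constants. We may take $M=\sqrt K$. A positive semidefinite matrix has Frobenius norm at most its trace. Hence \eqref{pt} with $r=\min\{\rho(t),s\}$ gives
\[
W(\lambda_0+t)\le C\Big(\frac v{\rho(t)^2}+\frac v{s^2}+\eta\Big),\qquad 2s\le t\le3s .
\]
We integrate, using \eqref{rho} and $v/s^2\le\sqrt v/s$. This completes the proof of Theorem~\ref{main}.\done

\emph{The setting of \cite{B1}.} There $K$ is fixed, the entries of $X$ lie in $[-S,S]$, and $\lambda$ is uniform on the box $\mathcal D$ of symmetric matrices with off-diagonal entries in $(s,2s)$ and diagonal entries in $(2Ks,(2K+1)s)$. Assume $s\le1$ and Hypothesis~\ref{hyp} on $\mathcal D$ only, with $v=C_F/n$. The rescaling needed for \eqref{norm} affects only the constants, which in this paragraph depend on $(K,S,C_F)$.

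Let $d(\lambda)\le s/2$ be the entrywise distance from $\lambda$ to the boundary of $\mathcal D$. Then $\lambda\succeq2s$, and $[\lambda-r,\lambda+r]\subset\mathcal D$ for $r\le d/2$. Construct $\rho$ as in Step 4 on each line parallel to $I_K$, and use \eqref{pt} with $r=\min\{\rho,d/2\}$. This gives
\[
W\le C\big(v/\rho^2+\min\{1,v/d^2\}+\eta\big).
\]
The first term has mean $O(\sqrt v/s)$, by \eqref{rho} and Fubini's theorem. So does the second, because $d\le z$ has probability $O(z/s)$. The mean of $W$ on $\mathcal D$ is therefore $O((s^2n)^{-1/2})$.

\medskip
\textbf{Free energy concentration in the examples}:
We prove Corollary~\ref{cor}. Let
\[
g_\lambda=\ln\int\exp\Big(T(x)\cdot\widetilde Y-\tfrac12\|T(x)\|^2+x\cdot y_\lambda-\tfrac12x\cdot x\lambda\Big)P_0(dx),
\]
with $y_0=0$. Then $g_\lambda/n=f(\lambda)-\Xi$ for $\Xi=-g_0/n$. As a function of the independent variables $(X,\widetilde Z,Z)$, it has gradients
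\[
\nabla_Xg_\lambda=DT(X)\T\langle T(x)\rangle+m_\lambda\lambda,\qquad
\nabla_{\widetilde Z}g_\lambda=\langle T(x)\rangle,\qquad
\nabla_Zg_\lambda=m_\lambda\lambda^{1/2}.
\]
Jensen's inequality gives $\EE\|\langle T(x)\rangle\|^4\le\EE\|T(X)\|^4$ and $\EE\|m_\lambda\|\F^2\le nK$. By \eqref{T} and Cauchy--Schwarz, each gradient has mean square at most $C(L)nK$ when $\lambda\preceq4$. In case (b), $g_\lambda$ is separately convex in $X$, by H\"older's inequality. In both cases, the Efron--Stein and Poincar\'e inequalities give $\Var g_\lambda\le C(L)nK$.\done

\textbf{The necessary and sufficient condition}:
We prove Theorem~\ref{equiv}. Put $\psi(\lambda)=\EE[f(\lambda)|\omega]-\EE f(\lambda)$ and $\Xi_t=\EE_H\psi(s(t+H))$. Given $(\omega,t)$, the variables $f(\lambda)-\EE f(\lambda)$ and $f(\lambda')-\EE f(\lambda')$ are i.i.d.\ with mean $\Xi_t$, and $\EE\,\Xi_t=0$. Hence
\begin{equation}\label{V}
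s^2V=\EE_\lambda\Var(f(\lambda)-\Xi_t)=\EE_\lambda\EE\Var(f(\lambda)|\omega)+\EE_t\EE\Var_H\psi(s(t+H)).
\end{equation}

For the upper bound, fix $j\ge1$ and set $r=2^{1-j}s$ and $\mu=\lambda-\frac r2(I_K+h_j)$. The matrix $\mu$ does not depend on $h_j$, and $s\preceq\mu\preceq\lambda\preceq\mu+r$. We apply \eqref{fw} at $\mu$ with $\Xi=\Xi_t$, and then \eqref{chi}, to get
\[
\sigma(R_\lambda)\le16\sqrt{v_+(\mu,r)}/r+2\big(\chi(\mu+r)-\chi(\mu)\big)^{1/2}.
\]
The integral defining $v_+(\mu,r)$ resamples $h_j$, so $\EE_\lambda v_+(\mu,r)=s^2V$. Averaging over $t$ as in Step 1 gives $\EE_\lambda[\chi(\mu+r)-\chi(\mu)]\le r/s$. Thus
\[
\EE_\lambda\,\sigma(R_\lambda)^2\le512\,V(s/r)^2+8r/s .
\]
If $0<V\le1$, choose $j$ so that $r/s$ is within a factor $2$ of $V^{1/3}$. If $V=0$, let $j\to\infty$. In both cases \eqref{th2} gives the result. If $V>1$, it follows from $W\le1$.

For the lower bound, we estimate the last two terms in \eqref{V}. The Gaussian Poincar\'e inequality gives
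\begin{equation}\label{noise}
\EE\Var(f(\lambda)|\omega)\le n^{-2}\,\EE\|m_\lambda\lambda^{1/2}\|\F^2\le4sK/n=4s^2\eta^2 .
\end{equation}
By \eqref{ga}, $|\nabla\psi(\lambda)|_2\le\sigma(\langle Q\rangle)+\frac12\sigma(R_\lambda)\le\frac32\sqrt{W(\lambda)}$. The Efron--Stein inequality in $(h_j)$ and Lemma~\ref{nu} then give
\[
\EE_t\EE\Var_H\psi(s(t+H))\le\sum_{j\ge1}\frac{4^{-j}s^2}{4K}\,\EE_\lambda\EE\|\nabla\psi(\lambda)\|\F^2\le\frac3{16}s^2\,\EE_\lambda W .
\]
Therefore $V\le4\eta^2+\EE_\lambda W$.\done

\textbf{Optimality of the rank threshold}:
We prove Theorem~\ref{sharp}(i). Let $N=\max\{K,\lceil ns^2\rceil\}\le n$, and let $\varepsilon_1,\dots,\varepsilon_N$ be independent and uniform on $\{-1,1\}^K$. The rows of $X$ consist of $\lfloor n/N\rfloor$ copies of each $\varepsilon_i/\sqrt2$, completed by zero rows. Then
\[
G=\frac\beta N\sum_{i=1}^N\varepsilon_i\varepsilon_i\T,\qquad
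\beta=\frac{N\lfloor n/N\rfloor}{2n}\in\Big[\frac14,\frac12\Big],\qquad
\sigma(G)^2=\beta^2\,\frac{K-1}N .
\]
In particular $|G|_2^2\le2\beta^2$, so \eqref{norm} holds.

Let $\widetilde Y=X$. Then $Q=G$ for every $\lambda$. The lower bound on $W$ follows from $K-1\ge K/2$ and $N\le2\max\{K,ns^2\}$. The base free energy is constant, and $f(\lambda)=\frac12G\cdot\lambda+\frac1nX\cdot Z\lambda^{1/2}$. For $0\prec\lambda\preceq4s$,
\[
\Var f(\lambda)=\frac{\beta^2}{2N}\sum_{k\ne l}\lambda_{kl}^2+\frac{\beta\Tr\lambda}n\le\frac{2s^2K}N+\frac{2sK}n\le\frac{4K}n .
\]
This is the required variance bound.\done

\textbf{Optimality of the exponent}:
We prove Theorem~\ref{sharp}(ii). A fair coin $\theta\in\{0,1\}$ will decide whether two phase transitions coincide or are slightly apart. For large $\tau$, set
\[
n=2\lceil e^\tau\rceil,\qquad s=\tau/n,\qquad b_\pm=\tfrac52\pm\theta\gamma,\qquad M_\pm=\lceil e^{b_\pm\tau/4}\rceil .
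\]
Split the $n$ coordinates into two halves, labelled $\pm$. In each half, independently given $\theta$, one of the first $M_\pm$ coordinates is chosen uniformly and set to $\sqrt{n/2}$. All other coordinates of $X$ vanish. There are no base data besides $\theta$. We have $G=1$ and $\eta^2=1/\tau$.

Write $\lambda=su$ and $\beta=u\tau/2$. The variable $u=t+H\in[1,4]$ has density at most $1$. On $[9/4,11/4]$ its density is at least $c_0=\mathbb P(|H|\le1/4)>0$. Given $\omega$, the variable $nf(\lambda)$ is a sum of two terms, distributed as
\[
\ell_\pm=\ln\frac1{M_\pm}\Big(e^{\sqrt\beta Z_1+\beta/2}+\sum_{i=2}^{M_\pm}e^{\sqrt\beta Z_i-\beta/2}\Big).
\]
We have
\[
(\beta/2-\ln M_\pm)_+\le\EE[\ell_\pm|\theta]\le(\beta/2-\ln M_\pm)_++\ln2+\sqrt\beta .
\]
For the lower bound, keep only the first summand, and note also that $\EE[\ell_\pm|\theta]\ge0$ because it is a relative entropy. For the upper bound, apply Jensen's inequality to $(Z_i)_{i\ge2}$ and use $\ln(1+e^z)\le\ln2+z_+$. Thus, uniformly in $u\in[1,4]$ as $\tau\to\infty$,
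\begin{equation}\label{lim}
\frac1s\EE[f(su)|\omega]=\frac1s\EE[f(su)|\theta]\longrightarrow\varphi_\theta(u)\equiv\frac14\sum_\pm(u-b_\pm)_+ .
\end{equation}
The difference of the two limits is $\varphi_1(u)-\varphi_0(u)=\frac14(\gamma-|u-\frac52|)_+$. By \eqref{V} and \eqref{noise},
\[
\limsup_{\tau\to\infty}V\le\frac14\int(\varphi_1-\varphi_0)^2\,du=\frac{\gamma^3}{96}.
\]

By \eqref{ga}, the left side of \eqref{lim} has $u$-derivative $\frac12\EE[R_{su}|\theta]$, which is nondecreasing by \eqref{mono}. Convexity therefore gives $\EE[R_{su}|\theta]\to2\varphi_\theta'(u)$ away from the kinks. For $0<|u-\frac52|<\gamma$, the limits for $\theta=0$ and $\theta=1$ differ by $1/2$. At such points
\[
W(su)\ge\Var\big(\EE[R_{su}|\theta]\big)\longrightarrow\frac1{16}.
\]
Fatou's lemma gives $\liminf_{\tau\to\infty}\EE_\lambda W\ge c_0\gamma/8$. Taking $\tau$ large completes the proof.\done

\end{document}
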